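# Counting Near Neighbors without Subtraction for $l_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many additions are needed to sum the weights of the near neighbors of a query in high dimension, when subtraction is not allowed. Points within distance $r$ must be counted exactly once, points beyond $(1+\varepsilon)r$ must not be counted, and the others may be counted at most once. We work in the semigroup model, where only operations on weights are charged. For $n$ points, unrestricted dimension and small $\varepsilon>0$, we show that:

- in $l_p$ with $1\le p\le2$ and with $m\ge2n$ stored sums, the optimal query cost is $1+n/m^{\Theta(\varepsilon^2)}$, up to factors polylogarithmic in $m$,
- in $l_p$ with any fixed finite $p$ and fixed $\varepsilon$, the optimal cost of a batch of $n$ queries is $n^{2-\Theta(\varepsilon^2)}$,
- for exact Hamming balls, such a batch needs $n^2/\mathrm{polylog}(n)$ additions already in dimension $O(\log n)$.

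The lower bounds hold for randomized and data-dependent structures, and they persist if a point may be counted a constant number of times. With unlimited repetitions, which hashing into many tables uses, the batch cost for $p\le2$ drops to $n^{2-\Theta(\varepsilon)}$. The main tool is a lower bound on the lower tail of the inner product of two independent high-entropy vectors.

## 1 Introduction

Near neighbor queries are often asked in order to aggregate: one wants the number, or the total weight, of the points around a query. Let $S\subset\mathbb R^d$ be a set of $n$ points, and fix $r>0$ and $\varepsilon\ge0$. A point $x$ is *near* to a query $q$ if $\|x-q\|_p\le r$. It is *far* if $\|x-q\|_p>(1+\varepsilon)r$.

Pacuk, Sankowski, Węgrzycki and Wygocki [22] gave hashing algorithms for $l_p$ that return all near points and no far ones, provided that the approximation factor is at least of order $\max\{\sqrt d,d^{1-1/p}\}$. They asked whether the complexities of Indyk and Motwani [17] can be matched without false negatives. For $p\le2$ this was achieved by Ahle [1] and Wei [26].

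However, the algorithms of [22] have a second property, which the later ones give up: *a query meets each point at most once*. This is what allows a bucket to be replaced by the sum of its weights. In this paper we determine the price of this property for approximation factors close to $1$. We attach a variable $w_x$, the weight, to each $x\in S$.

**Definition 1.** Let $1\le\Delta\le\infty$. A linear form $\sum_{x\in S}a_xw_x$ is a *$\Delta$-answer* for $q$ if $0\le a_x\le\Delta$ for all $x$, $a_x\ge1$ for near $x$, and $a_x=0$ for far $x$.

The case $\Delta=1$ corresponds to sums, and a finite $\Delta$ to sums approximated within a factor $\Delta$. The case $\Delta=\infty$ corresponds to idempotent operations, such as the maximum.

**Definition 2.** A *scheme* with storage $m$ stores at most $m$ linear forms with nonnegative coefficients. They may depend on $S$, $r$, $\varepsilon$ and random bits. A query is answered by a nonnegative combination of stored forms, and its *cost* is the number of terms.

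**Definition 3.** A *monotone circuit* is a sequence of linear forms that begins with $0$ and the variables $w_x$. Every later form, called a *gate*, equals $\alpha u+\alpha'u'$ for earlier forms $u,u'$ and reals $\alpha,\alpha'\ge0$. The *size* is the number of gates. The circuit *answers* $q$ if one of its forms is a $\Delta$-answer for $q$. It may depend on all the points and all the queries.

These are the online and offline semigroup models, extended by real coefficients. Our main result (Theorem 1) is that, for finite $p$ and $M\ge n$, some instance with $n$ points and $M$ queries in dimension $O(\log M)$ needs monotone circuits of size
$$\frac{nM}{M^{O(p^2\varepsilon^2)}(\Delta\log M)^{O(1)}}-M .$$
A trade-off for schemes follows (Theorem 2). For $\Delta=1$ and $p\le2$ it is matched for every storage $m\ge2n$ (Theorem 3). For $p>2$ it is matched when $m$ is a fixed polynomial in $n$, at least of order $n^{5/4}$ (Theorem 4). Here "matched" means up to logarithmic factors and the constant in front of $\varepsilon^2$.

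Exact simplex range searching in a fixed dimension $D$ costs about $n/m^{1/D}$ [14, 21]. So for $p\le2$, approximate search in unrestricted dimension behaves like exact search in dimension $\Theta(1/\varepsilon^2)$.

Both restrictions of the model matter. With $\Delta=\infty$, hashing saves a factor $n^{\Omega(\varepsilon)}$ for $p\le2$ (Theorem 5). With subtraction, exact Hamming counting in dimension $O(\log n)$ has circuits of truly subquadratic size (Observation 6).

Our lower bounds do not cover arbitrary RAM algorithms. Our upper bounds count additions, and do not count the time needed to select them.

## 2 Related Work

### 2.1 Range searching in the semigroup model

In fixed dimension, Chazelle [14] proved the lower bound for simplices and Matoušek [21] nearly matched it. Halfspaces were treated in [10, 12]. Approximate range searching was introduced by Arya and Mount [9].

The closest earlier result is due to Arya, Malamatos and Mount [8]. For Euclidean balls and linear storage they showed that sums cost roughly $(1/\varepsilon)^d$, while idempotent operations cost roughly $(1/\varepsilon)^{d/2}$. All these bounds treat $d$ as a constant. To our knowledge, no tight trade-off was known for constant $\varepsilon$ and growing $d$.

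In high-dimensional $l_2$, Kalavas and Psarros [19] recently obtained near-linear space and query time
$$n^{1-\Theta(\varepsilon^4/\log(1/\varepsilon))}+t^{\varrho}n^{1-\varrho}.$$
Here $\varrho=\Theta(\varepsilon^2)$, and $t$ is the number of points that are neither near nor far. Their bound, unlike ours, is a running time.

### 2.2 Hashing and its lower bounds

Hashing without false negatives was developed in [1, 22, 23, 26]. The cost of meeting a point in many tables was studied for reporting queries in [2].

For near neighbor search, a constant number of probes requires space $n^{\Omega(1/\varepsilon^2)}$ [5], and the trade-off for hashing with lists fixed in advance is known [7]. At quadratic space that trade-off permits query time $n^{1-\Omega(\varepsilon)}$, so it does not imply our bound. Neither does Nechiporuk's method for monotone linear circuits (see [18]), which applies equally to $\Delta=\infty$.

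### 2.3 Sources of our techniques

Chakrabarti and Regev [13] proved that the inner product is anti-concentrated, at scale $\sqrt d$, on every large rectangle. An information-theoretic proof of the resulting Gap-Hamming lower bound is given in [16]. Lemma 1 is a one-sided large-deviation statement of this kind. Its covariance step is the tensorization of maximal correlation [27], in an adaptive form as in [11].

Lemma 2 conditions on a few variables to remove correlations, as in [24]. Lemma 3 is a weighted variant of Nechiporuk's argument.

The upper bounds turn protocols into data structures, following [6, 20]. They use random binary features [25], exponential scaling [4] and multilevel sampling [15].

## 3 Basic Construction

The hard instance consists of random points and queries in $\{-1,1\}^d$, where the Hamming distance equals $(d-\langle q,x\rangle)/2$. The far points will be those with $\langle q,x\rangle<0$.

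Consider a large set of points whose sum is useful for many queries. It contains no far point for these queries. We will show that it must then lie, on average, deep inside their balls. But deep points are rare, and each can be counted only $\Delta$ times.

Entropy $H$ and mutual information $I$ are measured in nats, and $\log$ is binary. The *deficiency* of a random $q\in\{-1,1\}^d$ is $\mathrm{def}(q)=d\ln2-H(q)$. We start with three standard facts, proved in Appendix A.

**Observation 1 (Inner product of random points).** Let $q,x$ be independent and uniform in $\{-1,1\}^d$, with $d\ge16$. For $0\le\varepsilon\le1/4$ and $t\ge0$:
$$\mathbb P[\langle q,x\rangle\ge\varepsilon d]\ge\frac{e^{-\varepsilon^2d}}{8d},\qquad \mathbb P[\langle q,x\rangle>t]\le e^{-t^2/(2d)} .$$

**Observation 2 (Small deficiency implies small bias).** If $a_i=\mathbb E[q_i\mid q_{<i}]$, then $\sum_i\mathbb E a_i^2\le2\,\mathrm{def}(q)$.

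**Observation 3 (Decoupling).** Let $q,x\in\{-1,1\}^d$ have mutual information $I$, and suppose that $\langle q,x\rangle\ge0$ always. Let $q',x'$ be independent, with the same marginal distributions as $q,x$. Then
$$\mathbb P[\langle q',x'\rangle<0]\le I,\qquad \mathbb E\langle q',x'\rangle\le\mathbb E\langle q,x\rangle+d\sqrt{2I}.$$

The first lemma says that the inner product keeps a Gaussian lower tail even after a constant fraction of the entropy is removed.

**Lemma 1 (Lower tail of the inner product).** Let $q,x\in\{-1,1\}^d$ be independent, with $\mathrm{def}(q)+\mathrm{def}(x)\le d/6$. Let $Z=\langle q,x\rangle$ and $0\le\theta\le1/4$. Then
$$\mathbb P\Big[Z<\mathbb EZ-\frac{\theta d}{2}+1\Big]\ge\frac{e^{-\theta^2d}}{(2d+1)^2}.$$

*Proof.* Let $\mu,\nu$ be the distributions of $q,x$. Put
$$a_i=\mathbb E[q_i\mid q_{<i}],\quad b_i=\mathbb E[x_i\mid x_{<i}],\quad u_i=q_i-a_i,\quad v_i=x_i-b_i .$$
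By Observation 2, $A:=\sum_i(\mathbb Ea_i^2+\mathbb Eb_i^2)\le d/3$.

We define a joint distribution $\pi$ one coordinate at a time. Given the past $(q_{<i},x_{<i})$, the pair $(q_i,x_i)$ has probability
$$\mu(q_i\mid q_{<i})\,\nu(x_i\mid x_{<i})\,(1-\theta u_iv_i).$$
This is nonnegative because $|u_iv_i|\le4$. Summing over $x_i$ gives $\mu(q_i\mid q_{<i})$, and summing over $q_i$ gives $\nu(x_i\mid x_{<i})$. Hence $\pi$ has marginals $\mu$ and $\nu$. Under $\pi$, given the past, $u_i$ and $v_i$ have mean $0$ and variances $1-a_i^2$ and $1-b_i^2$. Moreover,
$$\mathbb E_\pi[u_iv_i\mid\text{past}]=-\theta(1-a_i^2)(1-b_i^2).\tag{1}$$

Next, we show that all functions $f(q)$ and $g(x)$ satisfy
$$|\mathrm{Cov}_\pi(f,g)|\le\theta\sqrt{\mathrm{Var}f\cdot\mathrm{Var}\,g}.\tag{2}$$
Since $q_i$ takes two values, the martingale expansion of $f$ has the form $f-\mathbb Ef=\sum_if_i(q_{<i})u_i$. Thus $\mathrm{Var}f=\sum_i\mathbb E[f_i^2(1-a_i^2)]$. Expand $g$ in the same way. Under $\pi$, products of terms with different indices have mean $0$, as one sees by conditioning on the past of the larger index. So (1) gives
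$$\mathrm{Cov}_\pi(f,g)=-\theta\sum_i\mathbb E_\pi\big[f_ig_i(1-a_i^2)(1-b_i^2)\big].$$
Now (2) follows from $t\le\sqrt t$ on $[0,1]$ and the Cauchy–Schwarz inequality.

Apply (2) to $f=a_i$ and $g=b_i$:
$$\mathbb E_\pi[a_ib_i]\le\mathbb Eq_i\,\mathbb Ex_i+\tfrac\theta2(\mathbb Ea_i^2+\mathbb Eb_i^2).$$
We also have $\mathbb E_\pi[q_ix_i]=\mathbb E_\pi[a_ib_i]+\mathbb E_\pi[u_iv_i]$ and $(1-a_i^2)(1-b_i^2)\ge1-a_i^2-b_i^2$. Summing over $i$ and using (1),
$$\mathbb E_\pi Z\le\mathbb EZ+\frac{\theta A}2-\theta(d-A)\le\mathbb EZ-\frac{\theta d}2 .$$

Let $E$ be the event $Z<\mathbb E_\pi Z+1$. Markov's inequality for $Z+d\in[0,2d]$ gives $\pi(E)\ge1/(2d+1)$.

It remains to return to the product distribution. The density of $\pi$ with respect to $\mu\times\nu$ is $W=\prod_i(1-\theta u_iv_i)$. Under $\mu\times\nu$, given the past, the square of the $i$-th factor has mean $1+\theta^2(1-a_i^2)(1-b_i^2)$. Hence $\mathbb EW^2\le e^{\theta^2d}$, and
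$$(2d+1)^{-2}\le\pi(E)^2=(\mathbb E[W\mathbf 1_E])^2\le e^{\theta^2d}\,\mathbb P[E].\qquad\square$$

An *$s$-block* is a tuple $(q_1,\dots,q_s;x_1,\dots,x_s)$ of points of the cube. From here on, subscripts enumerate points. A block is *$T$-shallow* if all $s^2$ products $\langle q_i,x_j\rangle$ are nonnegative and their average is at most $T$.

**Lemma 2 (Shallow blocks are rare).** Let $T>0$, and suppose that $\theta=(8T+4)/d\le1/4$. Let $s\ge40d^3e^{\theta^2d}$. Then a uniformly random $s$-block is $T$-shallow with probability at most $e^{-sd/48}$.

*Proof.* Suppose otherwise, and draw a block uniformly from the shallow ones. Its entropy is at least $2sd\ln2-sd/48$. Its distribution is invariant under permuting the $q_i$, and separately under permuting the $x_j$.

Let $F_k=(q_1,x_1,\dots,q_k,x_k)$. Choose $k$ uniformly from $\{0,\dots,s-2\}$ and reveal $F_k$. Consider the conditional distribution of $(q,x)=(q_{k+1},x_{k+1})$. We attach to it three nonnegative quantities, which are functions of $(k,F_k)$.

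- The first is $D=2d\ln2-H(q,x)$. By the chain rule, $\mathbb ED\le\frac{sd}{48(s-1)}\le d/24$.
- The second is the mean $h$ of $\langle q,x\rangle$. By symmetry, $\mathbb Eh\le T$.
- The third is the mutual information $I$ between $q$ and $x$. Exchanging $q_{k+1}$ with $q_s$ gives
$$I(q_{k+1};x_{k+1}\mid F_k)=I(q_s;x_{k+1}\mid F_k)\le I(q_s;q_{k+1},x_{k+1}\mid F_k).$$
The right-hand sides sum to $I(q_s;F_{s-1})\le d\ln2$. Hence $\mathbb EI\le d\ln2/(s-1)\le d/s$.

By Markov's inequality, some outcome has $D\le d/6$, $h\le4T$ and $I\le4d/s$. Fix it, and let $q',x'$ be independent with the corresponding marginals. Then $\mathrm{def}(q')+\mathrm{def}(x')=D-I\le d/6$. Since $s\ge8d^3$, Observation 3 gives
$$\mathbb E\langle q',x'\rangle\le4T+1,\qquad\mathbb P[\langle q',x'\rangle<0]\le4d/s .$$

On the other hand, $\theta d/2=4T+2$. So Lemma 1 gives $\mathbb P[\langle q',x'\rangle<0]\ge e^{-\theta^2d}/(9d^2)$. Therefore $s\le36d^3e^{\theta^2d}$, a contradiction. $\square$

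The last lemma reduces a circuit of any depth to sums over sets of equal size. We identify a linear form with its vector of coefficients.

**Lemma 3 (Cutting a circuit into pieces).** For a monotone circuit of size $L$ and an integer $s\ge2$, there is a family $\mathcal G$ of at most $sL$ subsets of $S$, each of size $s$, such that every form of the circuit can be written as
$$R+\sum_{G\in\mathcal G}\lambda_G\mathbf 1_G .$$
Here all $\lambda_G\ge0$, and $R$ is a nonnegative vector with fewer than $s$ nonzero entries.

*Proof.* The initial forms are already of this shape. For a gate $\alpha u+\alpha'u'$, combine the representations of $u$ and $u'$. The resulting $R$ has at most $2s-2$ nonzero entries.

While $R$ has at least $s$ nonzero entries, choose a set $G$ of $s$ of them and add it to $\mathcal G$. Then move $(\min_{x\in G}R_x)\mathbf 1_G$ from $R$ to the sum. Each step removes a nonzero entry, so the gate adds fewer than $s$ sets. $\square$

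## 4 The lower bound

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $1\le p<\infty$, $\varepsilon\ge0$, $1\le\Delta<\infty$ and $M\ge\max\{n,4\}$. There are $n$ points and $M$ queries in the cube of dimension $d=\lceil144\ln M\rceil$, and a radius $r$, such that every random monotone circuit that answers each single query with probability at least $1/2$ has expected size at least
$$\frac{nM}{M^{Cp^2\varepsilon^2}(\Delta\log M)^C}-M .$$

*Proof.* On the cube, approximation $1+\varepsilon$ in $l_p$ is the same as approximation $(1+\varepsilon)^p$ in the Hamming distance. If $p\varepsilon>1$, the bound is trivial. Otherwise $(1+\varepsilon)^p\le1+2p\varepsilon$. So it suffices to treat the Hamming distance.

Take $r=d/(2+2\varepsilon)$. Then $x$ is far exactly when $\langle q,x\rangle<0$, and it is near whenever $\langle q,x\rangle\ge\varepsilon d$. Put
$$\beta=\frac{e^{-\varepsilon^2d}}{8d},\qquad\Lambda=32d^2\Delta e^{\varepsilon^2d},\qquad T=\sqrt{8d\ln\Lambda},\qquad s=\lceil\Lambda^{802}\rceil .$$
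We prove the bound $nM/\Lambda^{2410}-M$, which implies the theorem.

If $\ln\Lambda>d/12800$, then $\Lambda^{2410}\ge M\ge n$ and there is nothing to prove. So assume that $\ln\Lambda\le d/12800$. In particular, $\varepsilon^2\le1/12800$. As $T\ge2$, the number $\theta=(8T+4)/d$ is at most $10T/d$. Hence $\theta^2d\le800\ln\Lambda$ and $\theta\le1/4$. Also $\Lambda^2\ge40d^3$. Thus Lemma 2 applies to $T$ and $s$.

*The instance.* Draw the points and the queries independently and uniformly. Call the outcome *bad* if two points coincide, two queries coincide, or some $s$ queries and $s$ points form a $T$-shallow block. By Lemma 2, and since $d\ge144\ln M\ge199$, this has probability at most
$$M^22^{-d}+(nM)^se^{-sd/48}\le e^{-d/2}+e^{-sd/144}\le\beta/4 .$$

Call $x$ *deep* for $q$ if $\langle q,x\rangle>T/2$. Let $\mathrm{near}(q)$ and $\mathrm{deep}(q)$ be the numbers of near and deep points, and put
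$$Y_q=\mathrm{near}(q)-d\Delta\cdot\mathrm{deep}(q).$$
Observation 1 gives $\mathbb EY_q\ge n(\beta-d\Delta/\Lambda)=3\beta n/4$. Since $\sum_qY_q\le nM$ always, the bad outcomes contribute at most $\beta nM/4$ to $\mathbb E\sum_qY_q$. We can therefore fix an outcome that is not bad and satisfies
$$\sum_qY_q\ge\beta nM/2.\tag{3}$$

*The circuit.* Take a circuit of size $L$ and its family $\mathcal G$ from Lemma 3. Call $G\in\mathcal G$ *shallow for $q$* if the products $\langle q,x\rangle$, $x\in G$, are nonnegative and have average at most $T$. Let $\sigma(q)$ be the number of such sets. The instance contains no shallow block, so every $G$ is shallow for fewer than $s$ queries. Hence
$$\sum_q\sigma(q)\le s^2L.\tag{4}$$

Suppose that the circuit answers $q$ by the form $R+\sum_G\lambda_G\mathbf 1_G$. Every near point outside the support of $R$ satisfies $\sum_{G\ni x}\lambda_G\ge1$. Thus
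$$\mathrm{near}(q)\le s+s\sum_G\lambda_G .$$
A set with $\lambda_G>0$ contains no far point, and it has $\lambda_G\le\Delta$. The sets that are shallow for $q$ therefore contribute at most $\Delta s\,\sigma(q)$ to the right-hand side.

Any other set with $\lambda_G>0$ has average product greater than $T$. If it contains $h_G$ deep points, then $sT<sT/2+dh_G$, and so $s\le dh_G$. These sets contribute at most
$$d\sum_G\lambda_Gh_G=d\sum_{x\text{ deep}}\ \sum_{G\ni x}\lambda_G\le d\Delta\cdot\mathrm{deep}(q).$$
Consequently, every answered query satisfies
$$\max\{Y_q,0\}\le s+\Delta s\,\sigma(q).$$

Sum this over the answered queries and take the expectation over the circuit. Each query is answered with probability at least $1/2$, so (3) and (4) give
$$\beta nM/4\le Ms+\Delta s^3\,\mathbb EL .$$
Finally, $4\Delta/\beta\le\Lambda$ and $s\le\Lambda^{803}$. Hence $\mathbb EL\ge nM/\Lambda^{2410}-M$. $\square$

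We have not tried to optimize the constants. The theorem allows $\varepsilon=0$. With $M=n$ and constant $\Delta$, it shows that exact Hamming counting in dimension $O(\log n)$ needs $n^2/\mathrm{polylog}(n)$ gates.

### 4.1 Data structures

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $1\le p<\infty$, $\varepsilon\ge0$, $1\le\Delta<\infty$ and $m\ge\max\{n,4\}$. There are $n$ points in dimension $O(\log m)$ and a radius $r$ such that every scheme with storage $m$, which gives a $\Delta$-answer to each query with probability at least $1/2$, has a query of expected cost at least
$$\frac{n}{m^{Cp^2\varepsilon^2}(\Delta\log m)^C}-2 .$$

*Proof.* Use the instance of Theorem 1 with $M=m^2$. The stored forms can be computed with $mn\le M$ gates. If every query has expected cost at most $Q$, we get a circuit of expected size at most $M+MQ$. Now apply Theorem 1 and enlarge $C$. $\square$

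To apply this to hashing, we use balanced binary trees of partial sums.

**Observation 4 (Lists).** A list of $\ell\ge2$ points has a tree of partial sums that is built with $\ell-1$ additions. A union of $t$ intervals of the list, with $f$ points deleted or inserted, is a disjoint union of $O((t+f)\log\ell)$ nodes of the tree.

Indeed, each change creates at most one more interval, and an interval splits into $O(\log\ell)$ nodes.

Consider now any hashing structure, possibly data-dependent, whose buckets have total length at most $m$. Suppose that a query meets every near point, and meets no point more than $\Delta$ times. Build a tree on each bucket, and delete the far points at query time. This gives a scheme with storage $2m$. So, with a larger $C$, the bound of Theorem 2 applies to the expected value of
$$\#\{\text{buckets read}\}+\#\{\text{far points met}\}.$$
The size of the output is not included in this quantity.

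Both algorithms of [22] have $\Delta=1$. For small fixed $\varepsilon$ and memory $n^2$, no structure with this property attains the Indyk–Motwani exponent $1/(1+\varepsilon)$ in $l_1$. A structure that attains it must have $\Delta=n^{\Omega(\varepsilon)}$.

## 5 Tightness of bounds

The schemes in this section use plain additions only, so they work in every commutative semigroup. They are correct for every outcome of the random bits. Thus there are no false negatives, and only the cost is random. Their bounds do not depend on $d$. We assume that $r=1$ and $n\ge3$.

### 5.1 The algorithm for $p\le2$

The following known construction is recalled in Appendix B.

**Observation 5 (Random bits).** Let $1\le p\le2$, $0<\varepsilon\le1$, $\gamma=\varepsilon/22$ and $\tau=1/(2e)-\gamma$. There is a random pair of functions $b,b':\mathbb R^d\to\{-1,1\}$ such that $\mathbb E[b(x)b'(q)]$ is at least $\tau+\gamma$ for near pairs, and at most $\tau-\gamma$ for far pairs.

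**Theorem 3.** There is an absolute constant $c>0$ such that, for $1\le p\le2$, $0<\varepsilon\le1$ and $m\ge2n$, some scheme always gives a $1$-answer and has:

- Preprocessing: at most $m$ additions,
- Storage: at most $m$,
- Expected query cost: $O\big((1+n/m^{c\varepsilon^2})\log n\big)$.

*Proof.* Concatenate $k$ independent pairs from Observation 5 into maps $B,B':\mathbb R^d\to\{-1,1\}^k$. For $y\in\{-1,1\}^k$, let
$$P_y=\{x\in S:\langle B(x),y\rangle\ge\tau k\}.$$
A query $q$ starts from $P_{B'(q)}$, deletes its far points, and inserts the missing near points. By Hoeffding's inequality, the expected number of corrections is at most $ne^{-\gamma^2k/2}$. There are two ways to store the sets $P_y$.

*Light preprocessing, for $m\le n^2$.* Take $k=\lfloor\frac12\log n\rfloor$. Sort $S$ by $B(x)$ and build one tree, which stores $2n-1$ sums. Each $P_y$ is a union of at most $\sqrt n$ intervals. By Observation 4, the expected cost is $O((\sqrt n+ne^{-\gamma^2k/2})\log n)$. This is within the claimed bound, because $n\ge\sqrt m$.

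*Heavy preprocessing, for $m>n^2$.* Take $k=\lfloor\log(m/n-1)\rfloor$, so that $2^k\ge\sqrt m/4$. Store all single weights and a tree for each $P_y$. This takes at most $n+2^kn\le m$ sums. A query uses one tree, and adds the missing points one by one. The expected cost is $O((1+ne^{-\gamma^2k/2})\log n)$. $\square$

### 5.2 The algorithm for every finite $p$

In this subsection, all constants may depend on $p$. We first construct a communication protocol for points of bounded norm.

**Lemma 4 (Estimating the distance).** Let $1\le p<\infty$, $0<\varepsilon\le1$ and $N\ge1$. Two parties hold $q$ and $x$, with $\|q\|_p,\|x\|_p\le3$, and share random bits. There is a protocol with $O(N+\log^3(2/\varepsilon))$ bits of communication that accepts near pairs and rejects far pairs, with error probability at most $2e^{-\Omega(\varepsilon^2N)}$.

*Proof.* Let $u_1,\dots,u_d$ be independent standard exponential variables. For $z\in\mathbb R^d$, let $\tilde z$ have coordinates $z_i/u_i^{1/p}$. Then
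$$\mathbb P[|\tilde z_i|>y]\le|z_i|^p/y^p,\qquad\mathbb P[\|\tilde z\|_\infty\le y]=e^{-\|z\|_p^p/y^p}.\tag{5}$$
Let $B$ be the indicator of $\|\tilde q-\tilde x\|_\infty\le1$. Its mean is at least $1/e$ for near pairs, and at most $e^{-1-\varepsilon}\le1/e-\varepsilon/6$ for far pairs.

*One sample.* For $j\ge1$ and $\eta=2^{-j}$, the parties compute a bit $B_j$ as follows. They give each coordinate a shared random name from a set of size $\lceil\eta^{-p-1}\rceil$. Each party lists the coordinates of its scaled vector that exceed $1/2$ in absolute value. If a list has more than $j$ entries, or an entry larger than $1/\eta$ in absolute value, they set $B_j=0$.

Otherwise they exchange the names and values of the listed coordinates, with the values rounded to multiples of $\eta$. The receiver of a name looks for it among its own coordinates of absolute value above $\eta$. It takes the first match, or the value $0$ if there is none. It objects if this value differs from the received one by more than $1$. The bit $B_j$ equals $1$ if nobody objects. This uses $O(j^2)$ bits.

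By (5), each of the following events has probability $O(\eta)$.

- A list is too long. Its length $\ell$ is a sum of independent indicators with total mean at most $6^p$, so $\mathbb E2^\ell\le e^{6^p}$.
- An entry is too large. The expected number of such entries is at most $2(3\eta)^p$.
- A listed coordinate shares its name with a different coordinate that exceeds $\eta$ in absolute value at the other party. The expected number of such collisions is at most $2\cdot6^p(3/\eta)^p\eta^{p+1}$.
- The norm $\|\tilde q-\tilde x\|_\infty$ is within $2\eta$ of $1$. By (5), its density on $[1/2,\infty)$ is at most $p$.

Outside these events, every computed difference is within $2\eta$ of the true one. On coordinates that nobody lists, the true difference is at most $1$. Hence $\mathbb P[B_j\ne B]=O(2^{-j})$.

*Combining the samples.* Choose $J\ge1$ with $2^J=O(1/\varepsilon)$ and $|\mathbb EB_J-\mathbb EB|\le\varepsilon/24$. Put $B_0=0$. For $j=1,\dots,J$, average $N_j=\lceil N2^{-j/2}\rceil$ independent copies of $B_j-B_{j-1}$. Within one copy, both bits use the same variables $u_i$. Let $X$ be the sum of these $J$ averages, so that $\mathbb EX=\mathbb EB_J$. The parties accept if $X\ge1/e-\varepsilon/12$.

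The communication is $\sum_jO(N_jj^2)=O(N+J^3)$. The variance of $X$ is $\sum_jO(2^{-j}/N_j)=O(1/N)$. Each of its independent terms is bounded by $2^{J/2}/N=O(\varepsilon^{-1/2}/N)$. An error requires $|X-\mathbb EX|\ge\varepsilon/24$, and Bernstein's inequality bounds the probability of this by $2e^{-\Omega(\varepsilon^2N)}$. $\square$

**Theorem 4.** For every $1\le p<\infty$ there is $c_p>0$ such that, for $0<\varepsilon\le1$, some scheme always gives a $1$-answer and has:

- Preprocessing: $O(n^{5/4})$ additions,
- Storage: $O(n^{5/4})$,
- Expected query cost: $O(n^{1-c_p\varepsilon^2}\log n)$.

*Proof.* We may assume that $n$ is large and $\varepsilon^2\log n>1$, since otherwise adding single weights suffices. Then we can choose $N=\Theta(\log n)$ so that the protocol of Lemma 4 has at most $n^{1/4}$ transcripts.

While some ball of radius $2$ centered at a remaining point contains at least $\sqrt n$ remaining points, remove these points as a cluster. There are at most $\sqrt n$ clusters. The near points of a query are within distance $2$ of each other. So fewer than $\sqrt n$ of them are left outside the clusters, and we add those one by one.

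Fix a cluster, translate its center to the origin, and draw the shared random bits. The pairs $(q,x)$ that produce a transcript $t$ form a product set $U_t\times V_t$. For every $t$, store a tree on the points of the cluster that lie in $V_t$. Over all clusters, this takes $O(n^{5/4})$ sums.

If $\|q\|_p>3$, the cluster has no near point and is skipped. Otherwise, the sets $V_t$ with $q\in U_t$ partition the cluster. The query takes those that belong to accepting transcripts. It then deletes the far points and inserts the missing near points.

In total, the query uses at most $n^{3/4}$ trees. By Lemma 4, it makes $O(n^{1-\Omega(\varepsilon^2)})$ corrections in expectation. Observation 4 completes the proof. $\square$

Running this scheme on $n$ queries gives a circuit of size $O(n^{2-c_p\varepsilon^2}\log n)$. Together with Theorem 1, this shows that the worst-case circuit size is $n^{2-\Theta(\varepsilon^2)}$, for every fixed finite $p$ and fixed small $\varepsilon$.

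### 5.3 Duplicates and subtraction

The next theorem follows from standard arguments, given in Appendix C. It shows that the dependence on $\Delta$ in Theorem 1 cannot be removed.

**Theorem 5.** Let $1\le p\le2$ and $\Delta=\infty$, and fix $0<\varepsilon\le1/24$. For $n$ points and $n$ queries, the worst-case size of a smallest monotone circuit is $n^{2-\Theta(\varepsilon)}$.

Monotonicity cannot be removed either. Alman and Williams [3] proved that every symmetric Boolean function of $d$ bits has a random integer polynomial, of degree $O(\sqrt{d\log(1/\eta)})$, that is correct on each input with probability at least $1-\eta$. This has the following direct consequence.

**Observation 6 (Subtraction helps).** For every $K$ there is $\delta>0$ such that exact Hamming counting, for $n$ points and $n$ queries in dimension $d\le K\log n$, has circuits of size $O(n^{2-\delta})$ when negative coefficients are allowed.

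*Proof.* Identify the cube with $\{0,1\}^d$. Apply [3] to the threshold function of $q\oplus x$, with $\eta=n^{-\delta}$. For fixed $q$, this gives a multilinear polynomial in $x$ of degree $O(\sqrt{K\delta}\log n)$. For small $\delta$, there are at most $\sqrt n$ monomials of at most this degree.

Compute the weighted sum of each monomial over $S$, and combine these sums for each query. This takes $O(n^{3/2})$ gates. Some choice of the polynomial errs on at most $n^{2-\delta}$ pairs, and each error is corrected with one gate. $\square$

By Theorem 1, the same problem needs $n^2/\mathrm{polylog}(n)$ gates without subtraction.

## 6 Conclusion and Future Work

In the semigroup model, counting each near neighbor once saves a factor $n^{\Theta(\varepsilon^2)}$ over a linear scan, for a batch of $n$ queries in $l_p$ with fixed finite $p$. For $p\le2$ we obtained the whole trade-off $n/m^{\Theta(\varepsilon^2)}$. We also showed that, in this model, the larger saving $n^{\Theta(\varepsilon)}$ of hashing requires counting some points polynomially many times.

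Our bounds leave the constant in front of $\varepsilon^2$ undetermined, and they say nothing about large approximation factors. For $p>2$ we do not know the trade-off when the degree of the polynomial $m$ grows with $1/\varepsilon$. It would also be interesting to use Lemma 2 against computations that are not linear in the weights.

## A Proofs of Observations 1–3

*Observation 1.* The second bound is Hoeffding's inequality. For the first, let $j=\lceil(1+\varepsilon)d/2\rceil$ and $y=j/d-1/2\le\varepsilon/2+1/d$. The probability that exactly $j$ coordinates agree is at least $e^{-d\kappa}/(d+1)$. Here $\kappa\le4y^2$ is the relative entropy of a coin with success probability $1/2+y$ from a fair coin. Finally, $4y^2d\le\varepsilon^2d+5/4$ and $e^{5/4}(d+1)\le8d$. $\square$

*Observation 2.* By the chain rule, $\mathrm{def}(q)=\sum_i(\ln2-H(q_i\mid q_{<i}))$. By Pinsker's inequality, a sign with mean $a$ has entropy at most $\ln2-a^2/2$. $\square$

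*Observation 3.* The number $I$ is the relative entropy of $(q,x)$ from $(q',x')$. The event that the product is nonnegative has probability $1$ under the first distribution. Hence
$$I\ge-\ln\mathbb P[\langle q',x'\rangle\ge0]\ge\mathbb P[\langle q',x'\rangle<0].$$
By Pinsker's inequality, the total variation distance between the two distributions is at most $\sqrt{I/2}$. The product ranges over an interval of length $2d$, which gives the second bound. $\square$

## B Proof of Observation 5

Let $v$ have independent symmetric $p$-stable coordinates, so that $\mathbb E\cos\langle v,z\rangle=e^{-\|z\|_p^p}$. Let $\varphi$ be uniform in $[0,2\pi)$, and let $t,t'$ be uniform in $[-1,1]$, all independent. Define
$$b(x)=\mathrm{sign}(\cos(\langle v,x\rangle+\varphi)-t),\qquad b'(q)=\mathrm{sign}(\cos(\langle v,q\rangle+\varphi)-t').$$
Averaging over $t,t'$, then over $\varphi$, and then over $v$ gives $\mathbb E[b(x)b'(q)]=\frac12e^{-\|q-x\|_p^p}$. For near pairs this is at least $1/(2e)$. For far pairs it is at most $\frac12e^{-1-\varepsilon}\le1/(2e)-\varepsilon/11$. $\square$

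## C Proof of Theorem 5

*Upper bound.* We follow [17]. The bits of Observation 5 agree with probability at least $p_1=(1+\tau+\gamma)/2\ge1/2$ for near pairs. For far pairs, they agree with probability at most $p_2=(1+\tau-\gamma)/2\le(1-\gamma)p_1$.

Use $\lceil p_1^{-k}\ln n\rceil=O(\sqrt n\log n)$ independent tables, each keyed by $k=\lfloor\frac12\log n\rfloor$ bits. Build a tree on each bucket. A query takes its bucket in every table, deletes the far points, and adds the near points that it has not met.

In expectation, it meets $O(n(1-\gamma)^k\log n)$ far points and misses at most one near point. By Observation 4, the circuit has expected size $O(n^{2-\Omega(\varepsilon)}\log^2n)$.

*Lower bound.* As in Theorem 1, it suffices to treat the Hamming distance, now with $\varepsilon\le1/8$. Let $s=d=\lceil12\ln n/\varepsilon\rceil$ and $r=d(1-\varepsilon)/(2+2\varepsilon)$. Then $x$ is far exactly when $\langle q,x\rangle<\varepsilon d$, and it is near whenever $\langle q,x\rangle\ge2\varepsilon d$. By Observation 1, a random pair is near with probability at least $\beta=e^{-4\varepsilon^2d}/(8d)$.

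If $U,V$ are independent sums of $s$ random signs, then
$$\mathbb Ee^{UV/(2s)}\le\mathbb Ee^{V^2/(8s)}\le2/\sqrt3\le e^{1/6}.$$
An $s$-block with no far pair satisfies $\langle\sum_iq_i,\sum_jx_j\rangle\ge s^2\varepsilon d$. For a random block, this has probability at most $e^{d/6-s\varepsilon d/2}\le e^{-s\varepsilon d/3}$.

So a random instance contains such a block, or a repeated point or query, with probability at most $n^{2s}e^{-s\varepsilon d/3}+n^22^{-d}\le\beta/2$. Hence some instance contains neither, and has at least $\beta n^2/2$ near pairs.

Apply Lemma 3 to a circuit of size $L$ for this instance. Each of the at most $sL$ sets has a positive coefficient in the answers to fewer than $s$ queries. Therefore $\beta n^2/2\le ns+s^3L$, which gives $L\ge n^{2-48\varepsilon}/O(d^4)-n$. $\square$
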